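\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Price of Unknown Change Points\\ in Growing Expert Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-stationary time series can be forecast by adding new models to an ensemble as data arrive, and competing with the best sequence of them. The growing-ensemble fixed shares forecaster of Shalizi, Jacobs, Klinkner and Clauset does this, but it is tuned to the horizon $n$ and the number of switches $m$, and it pays $\ln(n/m)$ to locate each switch. We give an efficient forecaster which knows neither $n$, nor $m$, nor how the ensemble will grow. Against every sequence of experts, its regret is at most a sum over the segments of that sequence, in which a segment of length $l$, ending when there are $q$ experts, contributes
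\[
\sqrt{\tfrac{l}{2}\left(\ln q+\tfrac32\ln\ln q+O(1)\right)} .
\]
We prove a lower bound of the same form, so both the leading constant and the coefficient $3/2$ are optimal. Both results are new even for an ensemble of fixed size.
\end{abstract}

\section{Introduction}

Anyone who forecasts a non-stationary series must expect two kinds of change. The model which predicts best will be displaced from time to time, and its successor may not yet have been built. Regimes can also differ greatly in duration, so that a short crisis separates two long quiet periods. A useful guarantee should therefore allow new models to arrive, and should not depend on guessing how many regimes there will be or how long they will last.

Prediction with expert advice \cite{CBL} gives guarantees that hold for every realization of the series. Shalizi, Jacobs, Klinkner and Clauset \cite{SJKC} extended the fixed shares forecaster \cite{HW} to an ensemble which gains one expert every $\tau$ steps. Once tuned, their main theorem bounds the regret against expert sequences with $m$ switches in $n$ rounds by about $\sqrt{(mn/2)(\ln q_n+\ln(en/m))}$, where $q_n$ is the final size of the ensemble. The first logarithm pays for naming each new expert, and the second for naming the time of the switch.

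For a fixed ensemble of $q$ experts, more is now known. Pasteris et al.\ \cite{RESET} obtain regret of order $\sum_k\sqrt{n_k\ln q}$ against all sequences at once, $n_k$ being the lengths of the segments between switches. Their leading constant is about $3.41$ times that of a forecaster which is told the change points. With no switches but an unknown horizon, Cai et al.\ \cite{Cai} come within a factor $1+O(\sqrt{\ln\ln q/\ln q})$ of the classical $\sqrt{(n/2)\ln q}$.

We determine the best guarantee that can hold for all sequences at once, up to an additive constant beside $\ln q$. Put
\[
\lambda(q)=\ln q+\tfrac32\ln(1+\ln q).
\]
Theorem \ref{thm:upper} gives a forecaster, with nothing to tune, whose regret against every expert sequence, at every horizon and under every growth schedule, is at most
\begin{equation}
\sum_k\sqrt{\frac{n_k}{2}\bigl(\lambda(q_{t_k})+40\bigr)} ,
\label{eq:main}
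\end{equation}
where $t_k$ is the last round of the $k$th segment. Theorem \ref{thm:lower} shows that no forecaster achieves this with $40$ replaced by a sufficiently negative constant, even if it knows the horizon and the schedule. The lower bound covers both fixed ensembles and the growing ensemble of \cite{SJKC}.

Informally, the coefficient $3/2$ counts two choices. The start of a segment of length $l$ matters only to within $l/\ln q$ rounds, which leaves about $\ln q$ possibilities at its own time scale. Its learning rate matters only to a relative precision of $1/\sqrt{\ln q}$, which leaves about $\sqrt{\ln q}$. The difficulty is to pay only a constant for everything else, namely the end of the segment and its time scale. We do this with a cascade of gamblers, one for each scale, each of whom banks any surplus and can bet on the gambler at the next finer scale.

\S\ref{sec:setting} gives the setting, and a rule for turning bets into forecasts. \S\ref{sec:forecaster} builds the cascade forecaster and proves its regret bound. \S\ref{sec:example} proves the lower bound with experts who toss coins. \S\ref{sec:discussion} reviews earlier work and the sources of our tools.

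\section{Setting and Notation}
\label{sec:setting}

At the start of round $t=1,2,\ldots$ the forecaster learns the current number of experts $q_t$ and their predictions $f_{i,t}$, $i\le q_t$, which lie in a convex set $\mathcal D$. The schedule $1\le q_1\le q_2\le\cdots$ is arbitrary and may depend on the past. The forecaster predicts $\hat p_t\in\mathcal D$ and then sees the outcome $y_t$. The loss $\ell$ takes values in $[0,1]$ and is convex in its first argument, as the bound of \cite{SJKC} also requires. We write $\ell_{i,t}=\ell(f_{i,t},y_t)$, $\hat\ell_t=\ell(\hat p_t,y_t)$ and $x_+=\max\{x,0\}$.

A sequence $i_1^n=(i_1,\ldots,i_n)$ is {\bf admissible} if $i_t\le q_t$ for all $t$. The {\bf tracking regret} against it is
\[
R(i_1^n)=\sum_{t=1}^n(\hat\ell_t-\ell_{i_t,t}).
\]
Its {\bf segments} are the maximal intervals $I_k=[s_k,t_k]$ on which it is constant, and $n_k=|I_k|$. A sequence with $m$ switches has segments $I_0,\ldots,I_m$.

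\subsection{The basic forecasters}

\paragraph{Fixed shares on a growing ensemble}
Take $q_t=1+\lfloor t/\tau\rfloor$ and sequences which start with expert 1. Theorem 2 of \cite{SJKC} bounds the regret of fixed shares, with learning rate $\eta$ and share $\alpha$, by $\eta^{-1}\left(m\ln q_n-\ln[\alpha^m(1-\alpha)^{n-m}]\right)+\eta n/8$. With $\alpha=m/(n-1)$ and the best $\eta$, this is
\begin{equation}
\sqrt{\frac n2\Bigl(m\ln q_n+(n-1)H(\alpha)-\ln(1-\alpha)\Bigr)},
\label{eq:old}
\end{equation}
where $H$ is the binary entropy, so that $(n-1)H(\alpha)\ge m\ln\frac{n-1}{m}$.

\paragraph{Defensive averaging}
The following rule is a scalar form of defensive forecasting \cite{VTS,CKZV}. Think of $\mu\in[0,1]$ as a quoted loss, so that a unit stake on expert $i$ pays $\mu-\ell_{i,t}$. Suppose that in round $t$ we have continuous stake functions $w_i:[0,1]\to[0,\infty)$, $i\le q_t$, with sum $w$. Choose $\mu_t=1$ if $w(1)\le1$. Failing that, choose $\mu_t=0$ if $w(0)\ge1$. Failing both, choose $\mu_t$ with $w(\mu_t)=1$. Predict
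\begin{equation}
\hat p_t=\sum_i\frac{w_i(\mu_t)}{w(\mu_t)}f_{i,t},
\label{eq:predict}
\end{equation}
using equal weights if $w(\mu_t)=0$.

\begin{lemma}
\label{lem:defensive}
For every outcome, $\sum_i w_i(\mu_t)(\mu_t-\ell_{i,t})\le\mu_t-\hat\ell_t$.
\end{lemma}

\paragraph{Proof}
Let $\bar\ell\in[0,1]$ be the average of the $\ell_{i,t}$ under the weights used. The left side is $w(\mu_t)(\mu_t-\bar\ell)$. In each of the three cases $(w(\mu_t)-1)(\mu_t-\bar\ell)\le0$, and $\hat\ell_t\le\bar\ell$ by convexity. $\Box$

\section{A Cascade Forecaster for Growing Ensembles}
\label{sec:forecaster}

\subsection{Levels, rates and scores}

Let $a_t=1+\ln q_t$, and let $g_t$ be the least power of two with $g_t\ge4\sqrt{a_t}$, so that $g_t<8\sqrt{a_t}$. We measure time on a clock which slows down as the ensemble grows:
\[
\gamma_t=\frac{2^{-14}}{a_t},\qquad \kappa(I)=\sum_{t\in I}\gamma_t,\qquad \kappa_t=\kappa([1,t]).
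\]
The experts carry weights
\[
\epsilon_{1,t}=\frac{\gamma_t}{2g_t},\qquad
\epsilon_{i,t}=\frac{\gamma_t}{2g_t\sqrt{i\,q_t}}\quad(2\le i\le q_t).
\]
These do not increase with $t$, and $\sum_i\epsilon_{i,t}\le2\gamma_t/g_t$.

{\bf Level} $j=0,1,\ldots$ has scale $u_j=2^{j-1}$ and learning rates
\[
G_{j,t}=\{(1+r/g_t)/u_j:\ r=1,\ldots,g_t\}\subset(1/u_j,\,2/u_j].
\]
These sets are disjoint for different $j$, and $G_{j,t}\subseteq G_{j,t+1}$. With $\rho_{j,t}=2\gamma_t/u_j^2$ we have
\begin{equation}
\sum_{i\le q_t}\sum_{\eta\in G_{j,t}}\epsilon_{i,t}\frac{\eta^2}{8}\le\frac{\rho_{j,t}}2,
\qquad \rho_{j-1,t}=4\rho_{j,t}.
\label{eq:rent}
\end{equation}

Let $J_t$ be the least $j\ge0$ with $u_j^2\ge\kappa_t$. In round $t$, level $j$ is {\bf active} if $u_j\le t$, and {\bf linked} if $1\le j\le J_t$. Note that $J_1=0$, that $J_{t+1}-J_t\in\{0,1\}$, and that $u_{J_t}<2\sqrt{\kappa_t}$ whenever $J_t\ge1$. Hence all levels up to $J_t$ are active, and
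\begin{equation}
\sum_{j=1}^{J_n}u_j\le4\sqrt{\kappa_n}.
\label{eq:scales}
\end{equation}

An active level $j$ keeps a {\bf score} $x_{i,\eta}\ge0$ for each $i\le q_t$ and $\eta\in G_{j,t}$. A linked level keeps one more score, $v_j\ge0$, for the level below it. Let $h(x)=e^x-1-x$. The {\bf capital} of level $j$ is
\begin{equation}
W_j=1+\sum_{i\le q_t}\sum_{\eta\in G_{j,t}}\epsilon_{i,t}\,h(x_{i,\eta})+\frac{e^{v_j}W_{j-1}-1}{8}.
\label{eq:capital}
\end{equation}
Here and below, the term referring to level $j-1$ is omitted when $j$ is not linked. Every capital is at least 1.

\subsection{The cascade forecaster}

Round $t$ has three steps. We drop the subscript $t$ where it is clear.

\begin{enumerate}
\item Carry over all existing scores, and set any newly required score to zero. Compute the capitals $W_j$ from Eq.~\ref{eq:capital}.

\item Put $\bar v_j=(v_j-\rho_{j-1})_+$ and $X_{i,\eta}(\mu,l)=\bigl(x_{i,\eta}+\eta(\mu-l)-\eta^2/8\bigr)_+$. Define
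\begin{align*}
b_{j,i}(\mu)&=\epsilon_i\sum_{\eta\in G_j}\bigl[h(X_{i,\eta}(\mu,0))-h(X_{i,\eta}(\mu,1))\bigr]+\frac{e^{\bar v_j}}{8}\,b_{j-1,i}(\mu),\\
w_i(\mu)&=\sum_{\text{active }j\ge J_t}\frac{2u_j}{W_j}\,b_{j,i}(\mu).
\end{align*}
These functions are continuous and non-negative. Choose $\mu_t$ by defensive averaging, and predict by Eq.~\ref{eq:predict}.

\item After seeing the losses, treat the active levels in increasing order of $j$.
\begin{enumerate}
\item Replace each $x_{i,\eta}$ of level $j$ by $X_{i,\eta}(\mu_t,\ell_{i,t})$, and $v_j$ by $\bar v_j+\delta_{j-1}/2$. Let $\widetilde W_j$ be the value of Eq.~\ref{eq:capital} with these scores and with $W'_{j-1}$ in place of $W_{j-1}$.
\item Set $\delta_j=\ln\max\{1,\,\frac23\widetilde W_j-1\}$. Subtract $\delta_j$ from every score of level $j$, including $v_j$, and take positive parts. Let $W'_j$ be the resulting capital.
\end{enumerate}
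\end{enumerate}

We call $\delta_{j,t}\ge0$ the amount {\bf banked} by level $j$ in round $t$. For an inactive level we put $\delta_{j,t}=0$ and $W'_{j,t}=1$.

\subsection{Accounting for the banked amounts}

The first lemma controls a single round. The second shows that the forecaster collects what is banked at levels $J_t$ and above. The third shows that amounts banked lower down are passed up the cascade.

\begin{lemma}
\label{lem:step}
In every round and for every active level $j$, we have $W'_j\le3$ and
\begin{equation}
e^{\delta_j/2}W'_j\;\le\;\widetilde W_j\;\le\;W_j+\rho_j+\sum_i b_{j,i}(\mu_t)(\mu_t-\ell_{i,t}).
\label{eq:step}
\end{equation}
At the end of the round, $v_j\le3$ and $x_{i,\eta}\le\ln(4/\epsilon_{i,t})$.
\end{lemma}

\paragraph{Proof}
We use induction on $j$, and begin with the banking. If $\widetilde W_j\le3$, then $\delta_j=0$ and $W'_j=\widetilde W_j$. Otherwise write $\widetilde W_j=F+E$, where
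\[
F=1+\tfrac18(W'_{j-1}-1)\le\tfrac32,\qquad
E=\sum_{i,\eta}\epsilon_ih(x_{i,\eta})+\tfrac18(e^{v_j}-1)W'_{j-1},
\]
with the scores as they stand after step 3(a). The functions $e^{-x}h(x)$ and $e^{-x}(e^x-1)$ vanish at $0$ and increase on $[0,\infty)$. Step 3(b) therefore multiplies $E$ by at most $e^{-\delta_j}$, and
\[
W'_j\le F+e^{-\delta_j}(\widetilde W_j-F)\le\tfrac32+e^{-\delta_j}(\widetilde W_j-\tfrac32)=3 .
\]
Thus $e^{\delta_j}(W'_j)^2\le6\widetilde W_j-9\le\widetilde W_j^2$, which is the first inequality of Eq.~\ref{eq:step}.

For the second, take the scores as they stand after step 1, and write $\mu=\mu_t$. Fix one score $x=x_{i,\eta}$, and let $\phi(l)=h(X_{i,\eta}(\mu,l))$. This function is convex, so for $l\in[0,1]$ it lies below its chord:
\[
\phi(l)\le(1-\mu)\phi(0)+\mu\phi(1)+(\phi(0)-\phi(1))(\mu-l).
\]
Let $\zeta=\eta(\mu-B)-\eta^2/8$, where $B$ is Bernoulli with mean $\mu$. Hoeffding's lemma \cite[Lemma A.1]{CBL} gives $\mathbb E e^\zeta\le1$. Since $h\ge0=h(0)$ on the whole line,
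\[
(1-\mu)\phi(0)+\mu\phi(1)\le\mathbb E\,h(x+\zeta)\le h(x)+\eta^2/8 .
\]
By Eq.~\ref{eq:rent}, the terms $\eta^2/8$ contribute at most $\rho_j/2$ to $\widetilde W_j$.

If $j$ is linked, the inductive hypothesis gives
\[
e^{\bar v_j+\delta_{j-1}/2}\,W'_{j-1}\le e^{\bar v_j}(W_{j-1}+\rho_{j-1})+e^{\bar v_j}\sum_ib_{j-1,i}(\mu)(\mu-\ell_{i,t}).
\]
The first term on the right is at most $e^{v_j}W_{j-1}+\rho_{j-1}$. This is immediate if $\bar v_j=0$, and otherwise follows from $W_{j-1}+\rho_{j-1}\le e^{\rho_{j-1}}W_{j-1}$. So the link contributes a further $\rho_{j-1}/8=\rho_j/2$. Adding the contributions proves Eq.~\ref{eq:step}.

Finally, $W'_j\le3$ forces $e^{v_j}\le17<e^3$ and $\epsilon_ih(x_{i,\eta})\le2$ at the end of the round. The bound on $x_{i,\eta}$ follows because $h(x)\ge e^x/2$ for $x\ge2$, and $\ln(4/\epsilon_i)\ge2$. $\Box$

\medskip
Write $B_t=\sum_{j\ge J_t}u_j\delta_{j,t}$.

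\begin{lemma}
\label{lem:collect}
For every $n$, $\ \sum_{t\le n}B_t\le\sum_{t\le n}(\mu_t-\hat\ell_t)+18\sqrt{\kappa_n}$.
\end{lemma}

\paragraph{Proof}
Let $\Phi_t$ be the sum of $2u_j\ln W_{j,t}$ over the active levels $j\ge J_t$, and define $\Phi'_t$ likewise from $W'_{j,t}$. By Eq.~\ref{eq:step} and $\ln x\le x-1$,
\[
u_j\delta_j+2u_j\ln\frac{W'_j}{W_j}\le2u_j\rho_j+\frac{2u_j}{W_j}\sum_ib_{j,i}(\mu_t)(\mu_t-\ell_{i,t}).
\]
Sum this over the same levels. Since $\sum_{j\ge J_t}2u_j\rho_{j,t}=8\gamma_t/u_{J_t}\le8\gamma_t/\sqrt{\kappa_t}$, Lemma \ref{lem:defensive} gives
\begin{equation}
B_t+\Phi'_t-\Phi_t\le\frac{8\gamma_t}{\sqrt{\kappa_t}}+\mu_t-\hat\ell_t .
\label{eq:round}
\end{equation}

Between rounds, new scores enter at zero and the weights $\epsilon_i$ do not increase. By induction on $j$, $W_{j,t}\le W'_{j,t-1}$ for every level except one which has just become linked. So $\Phi_t\le\Phi'_{t-1}$ if $J_t=J_{t-1}$. If $J_t=J_{t-1}+1$, a non-negative term leaves the sum, and the new link adds at most $(3-1)/8$ to the capital of level $J_t$. In that case $\Phi_t\le\Phi'_{t-1}+u_{J_t}/2$. By Eq.~\ref{eq:scales}, these increases total at most $2\sqrt{\kappa_n}$.

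Now sum Eq.~\ref{eq:round} over $t$, using $\Phi_1=0$, $\Phi'_n\ge0$ and $\sum_{t\le n}\gamma_t/\sqrt{\kappa_t}\le2\sqrt{\kappa_n}$. $\Box$

\begin{lemma}
\label{lem:cascade}
Partition $[1,n]$ into intervals $I_k$, and assign any level $j_k\ge0$ to each. Then
\[
\sum_k\sum_{t\in I_k}u_{j_k}\delta_{j_k,t}\le\sum_{t\le n}B_t+12\sqrt{\kappa_n}+\sum_k\Bigl(6u_{j_k}-3+\frac{8\kappa(I_k)}{u_{j_k}}\Bigr).
\]
\end{lemma}

{\em Comment:} A link passes up only half of what is banked, but the scale doubles from each level to the next. This is why the coefficient of $\sum_tB_t$ is exactly one.

\paragraph{Proof}
In a round where $j$ is linked, $v_j$ changes by at least $\delta_{j-1,t}/2-\delta_{j,t}-\rho_{j-1,t}$. Between rounds it lies in $[0,3]$. So on any interval $O$ throughout which $j$ is linked, after multiplying by $u_j=2u_{j-1}$,
\begin{equation}
\sum_{t\in O}(u_{j-1}\delta_{j-1,t}-u_j\delta_{j,t})\le3u_j+\frac{8\kappa(O)}{u_j}.
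\label{eq:link}
\end{equation}
Write $j(t)=j_k$ for $t\in I_k$. Then
\[
u_{j(t)}\delta_{j(t),t}\le B_t+\sum_{j:\ j(t)<j\le J_t}(u_{j-1}\delta_{j-1,t}-u_j\delta_{j,t}).
\]
Indeed, if $j(t)\ge J_t$ the left side is a term of $B_t$, and otherwise the sum telescopes.

For $1\le j\le J_n$, let $O_j=\{t\le n:j(t)<j\le J_t\}$. This set arises from the interval $\{t\le n:j\le J_t\}$ by deleting those $I_k$ with $j_k\ge j$. It is therefore a disjoint union of at most $1+\#\{k:j_k\ge j\}$ intervals. Apply Eq.~\ref{eq:link} to each of them, and sum over $j$. The total is at most
\[
3\sum_{j=1}^{J_n}u_j+\sum_k\Bigl(3\sum_{j=1}^{j_k}u_j+8\kappa(I_k)\sum_{j>j_k}\frac1{u_j}\Bigr).
\]
The two inner sums equal $2u_{j_k}-1$ and $1/u_{j_k}$, and Eq.~\ref{eq:scales} bounds the first term. $\Box$

\subsection{Regret bounds for the cascade forecaster}

\begin{theorem}
\label{thm:upper}
For every growth schedule, all expert predictions and outcomes, every $n\ge1$ and every admissible $i_1^n$, the cascade forecaster satisfies
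\[
R(i_1^n)\le\sum_{k=0}^m\sqrt{\frac{n_k}{2}\bigl(\lambda(q_{t_k})+40\bigr)} .
\]
For any segment on which the sequence uses expert 1, $\lambda(q_{t_k})$ may be replaced by $2\ln(1+\ln q_{t_k})$.
\end{theorem}

\paragraph{Proof}
Assign a level $j_k$, to be chosen below, to each segment. We have
\[
30\sqrt{\kappa_n}\le\sum_k30\sqrt{\kappa(I_k)}\le\sum_k\Bigl(u_{j_k}+\frac{225\kappa(I_k)}{u_{j_k}}\Bigr).
\]
Lemmas \ref{lem:collect} and \ref{lem:cascade} therefore give $R(i_1^n)\le\sum_kS_k$, where
\[
S_k=\sum_{r\in I_k}\bigl(\mu_r-\ell_{i_r,r}-u_{j_k}\delta_{j_k,r}\bigr)+7u_{j_k}-3+\frac{233\kappa(I_k)}{u_{j_k}} .
\]
The levels can now be chosen one segment at a time. Fix $I_k=[s,t]$, with expert $i\le q_s$. Put
\[
\Delta=\ln q_t-\ln q_s,\qquad A=\lambda(q_t)-\frac\Delta2+30,\qquad N=n_k\Bigl(1+\frac1{8a_s}\Bigr).
\]
Since $4/\epsilon_{i,t}\le2^{20}a_t^{3/2}\sqrt{q_sq_t}$ and $\kappa(I_k)\le2^{-14}n_k/a_s$,
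\begin{equation}
\ln(4/\epsilon_{i,t})+16\le A,\qquad n_k+8\cdot233\,\kappa(I_k)\le N .
\label{eq:AN}
\end{equation}

{\em Long segments: $N\ge A/2$.} Here $\eta^*=\sqrt{8A/N}\le4$. The set $\bigcup_jG_{j,s}$ contains 4, accumulates only at 0, and has consecutive ratios at most $1+1/g_s$. So it contains some $\eta=\beta\eta^*$ with $1\le\beta\le1+1/g_s$. Let $j_k$ be the level of $\eta$, and write $u=u_{j_k}$, so that $1/\eta<u\le2/\eta$.

This level is inactive in fewer than $u$ rounds, and each of them contributes at most 1 to the sum in $S_k$. In every other round $r\in I_k$ the score $x_{i,\eta}$ exists, and changes by at least $\eta(\mu_r-\ell_{i,r})-\eta^2/8-\delta_{j_k,r}$. It starts non-negative, and by Lemma \ref{lem:step} it ends at most $\ln(4/\epsilon_{i,t})$. Dividing by $\eta$ and using $1/\eta<u$,
\[
\sum_{r\in I_k}(\mu_r-\ell_{i,r}-u\delta_{j_k,r})\le u+\frac{\ln(4/\epsilon_{i,t})}{\eta}+\frac{\eta n_k}{8}.
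\]
As $8u\le16/\eta$ and $1/u<\eta$, Eq.~\ref{eq:AN} yields
\[
S_k\le\frac A\eta+\frac{\eta N}8=\frac{\beta+\beta^{-1}}2\sqrt{\frac{AN}2}\le\sqrt{\frac{AN}2\Bigl(1+\frac1{16a_s}\Bigr)} .
\]
The last step uses $(\beta+\beta^{-1})^2/4\le1+(\beta-1)^2\le1+g_s^{-2}$.

{\em Short segments: $N<A/2$.} Take $j_k=0$, so that $u_{j_k}=1/2$. Then
\begin{equation}
S_k\le n_k+\tfrac12+466\kappa(I_k)\le N+\tfrac12 .
\label{eq:short}
\end{equation}
Since $N\ge1$, we have $(N+\frac12)^2\le N(N+\frac54)\le N(A+3)/2$.

Because $(1+\frac1{8a_s})(1+\frac1{16a_s})\le1+\frac1{5a_s}$, both cases give
\begin{equation}
S_k\le\sqrt{\frac{n_k}2(A+3)\Bigl(1+\frac1{5a_s}\Bigr)} .
\label{eq:both}
\end{equation}
From $\lambda(q)\le\frac52\ln q$ we get $A+3\le\frac52\ln q_s+2\Delta+33\le33a_s+2\Delta$. Hence
\[
(A+3)\Bigl(1+\frac1{5a_s}\Bigr)\le\lambda(q_t)-\frac\Delta2+33+\frac{33}5+\frac{2\Delta}5\le\lambda(q_t)+40,
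\]
which proves the first claim.

If $i=1$, then Eq.~\ref{eq:AN} also holds with $A=\frac32\ln a_t+30$, and so does Eq.~\ref{eq:both}. For this choice, $\frac65(A+3)\le2\ln a_t+40$. $\Box$

\medskip
Discarding the segment lengths gives a bound which can be set beside Eq.~\ref{eq:old}.

\begin{corollary}
\label{cor:nm}
For all $n$ and $m$ at once, and every admissible $i_1^n$ with at most $m$ switches, $R(i_1^n)\le\sqrt{(m+1)\,n\,(\lambda(q_n)+40)/2}$. If also $i_1=1$, then
\begin{equation}
R(i_1^n)\le\sqrt{\frac n2\Bigl(m\ln q_n+\bigl(\tfrac32m+2\bigr)\ln(1+\ln q_n)+40(m+1)\Bigr)} .
\label{eq:new}
\end{equation}
\end{corollary}

\paragraph{Proof}
Use $q_{t_k}\le q_n$ and the Cauchy--Schwarz inequality. For Eq.~\ref{eq:new}, apply the last sentence of the theorem to $I_0$. $\Box$

\medskip
{\em Remark 1:} The entropy term of Eq.~\ref{eq:old} is absent from Eq.~\ref{eq:new}. For a fixed epoch length $\tau$ and $1\le m\le n^{o(1)}$, the ratio of the new bound to the old tends to $1/\sqrt2$. If $n/m\to\infty$ and $\ln q_n=o(\ln(n/m))$, it tends to zero. Theorem \ref{thm:upper} gains more when the segment lengths are unequal. We have not optimized the constant 40, and for moderate $n/m$ the tuned bound of Eq.~\ref{eq:old} can still be numerically smaller.

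{\em Remark 2:} Eq.~\ref{eq:short} is available for every segment, so any term in Theorem \ref{thm:upper} may also be replaced by $2n_k$.

{\em Remark 3:} The forecaster stores $O(q_t\sqrt{a_t}\ln(2t))$ scores. An update, or an evaluation of $w(\mu)$, takes time linear in this number. The root $\mu_t$ can be found by bisection. Stopping once $|w(\mu_t)-1|\le t^{-2}$ adds at most $t^{-2}$ to the right side of Lemma \ref{lem:defensive}, and hence less than 2 to the total regret.

\section{Example: Coin-Tossing Experts}
\label{sec:example}

Let $\mathcal D=[0,1]$, $y_t\in\{0,1\}$ and $\ell(p,y)=|p-y|$. Let all outcomes and expert predictions be independent fair bits. Every forecaster then has expected loss $1/2$ in each round, and the variables $\xi_{i,t}=1-2\ell_{i,t}$ are independent fair signs. For any sequence chosen in hindsight,
\begin{equation}
\mathbb E\,R(i_1^n)=\frac12\,\mathbb E\sum_{t\le n}\xi_{i_t,t}.
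\label{eq:coins}
\end{equation}
We show that this example forces both terms of $\lambda$. Below, $c$ and $C$ are positive absolute constants which may change from line to line.

We need two standard facts about independent fair signs $\xi_t$. Let $\Psi$ be the standard normal upper tail, so that $\Psi(z)$ is within constant factors of $e^{-z^2/2}/z$ for $z\ge1$.
\begin{itemize}
\item[(F1)] If $z\to\infty$ and $z^3/\sqrt l\to0$, then $\mathbb P(\sum_{t\le l}\xi_t>z\sqrt l)\sim\Psi(z)$ \cite[\S VII.6]{Feller}. In particular, this probability is at least $c\,e^{-z^2/2}/z$ whenever $z$ is large enough and $l\ge z^7/2$.
\item[(F2)] If $\sum_t\alpha_t^2=1$ and $z\ge0$, then $\mathbb P(\sum_t\alpha_t\xi_t\ge z)\le C\,\Psi(z)$ \cite{Pinelis}.
\end{itemize}

In a stretch of $L$ consecutive rounds, call a sub-interval $I$ {\bf central} if it leaves a margin of between $L/32$ and $L/16$ rounds on each side. Put $Y_i(I)=|I|^{-1/2}\sum_{t\in I}\xi_{i,t}$.

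\begin{lemma}
\label{lem:scan}
Let $Y^*$ be the maximum of $Y_i(I)$ over $Q$ experts $i$ and all central intervals $I$. If $z$ exceeds an absolute constant, $L\ge z^7$ and $Qz^3e^{-z^2/2}\ge1$, then $\mathbb E(z-Y^*)_+\le C/z$.
\end{lemma}

\paragraph{Proof}
We first show that, for a single expert, all large $z$ and all $L\ge z^7$,
\begin{equation}
\mathbb P\Bigl(\max_{I\text{ central}}Y_i(I)\ge z\Bigr)\ge c\,z^3e^{-z^2/2}.
\label{eq:scan}
\end{equation}
Keep only the central intervals whose two margins are multiples of $\lceil L/z^2\rceil$. There are $M\ge cz^4$ of these. Let $Z$ count those with $Y_i(I)\ge z$, and put $p=e^{-z^2/2}/z$. By (F1), $\mathbb EZ\ge cMp$.

Suppose the left margins of $I$ and $I'$ differ by $k$ grid steps, and the right margins by $k'$. One of the two intervals has at least $(k+k')L/(2z^2)$ rounds outside the other. So the correlation $\theta$ of $Y_i(I)$ and $Y_i(I')$ satisfies
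\[
\theta=\frac{|I\cap I'|}{\sqrt{|I||I'|}}\le\sqrt{1-\frac{k+k'}{2z^2}}\le1-\frac{k+k'}{4z^2}.
\]
The sum $Y_i(I)+Y_i(I')$ is a weighted sum of signs with variance $2+2\theta$. By (F2),
\[
\mathbb P\bigl(Y_i(I)\ge z,\ Y_i(I')\ge z\bigr)\le\frac Cz\,e^{-z^2/(1+\theta)}\le Cp\,e^{-z^2(1-\theta)/4}\le Cp\,e^{-(k+k')/16}.
\]
Given $I$, each pair $(k,k')$ arises from at most four $I'$. Thus $\mathbb EZ^2\le CMp$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge cMp$. This is Eq.~\ref{eq:scan}.

Now apply Eq.~\ref{eq:scan} at the threshold $z-r$, for $0\le r\le z/2$. The experts are independent, so
\[
\mathbb P(Y^*<z-r)\le\exp\bigl(-cQ(z-r)^3e^{-(z-r)^2/2}\bigr)\le\exp\bigl(-c\,e^{zr/2}\bigr).
\]
The integral of this over $0\le r\le z/2$ is at most $C/z$. What remains of $\mathbb E(z-Y^*)_+$ is $\mathbb E(z/2-Y^*)_+$. Since $Y^*$ is at least a variable with mean 0 and variance 1, Cauchy--Schwarz bounds this by $\sqrt{1+z^2/4}\,\exp(-c\,e^{z^2/4})\le C/z$. $\Box$

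\medskip
A good central interval leaves two gaps, and the comparison sequence must cover those too. We fill them in the same way, recursively, with fresh experts at each depth.

\begin{theorem}
\label{thm:lower}
There are absolute constants $C_0$ and $q_*$ with the following property. Fix $n$ and a schedule such that $q=q_n\ge q_*$, $n\ge(\ln q)^9$, and $q_t\ge tq/(2n)$ for all $t\le n$. Under absolute loss, for every forecaster, even one which knows $n$ and the schedule, there are expert predictions, outcomes and an admissible $i_1^n$ with
\[
R(i_1^n)>\sum_{k=0}^m\sqrt{\frac{n_k}2\bigl(\lambda(q_n)-C_0\bigr)} .
\]
\end{theorem}

{\em Comment:} The condition $q_t\ge tq/(2n)$ holds for a fixed ensemble. It also holds for $q_t=1+\lfloor t/\tau\rfloor$, since then $q_t\ge\max\{1,t/\tau\}\ge\frac12(t/n+t/\tau)$. In that case $n\ge q-1$, so the condition on $n$ is automatic for large $q$.

\paragraph{Proof}
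Throughout, $q$ is large. Put $z=\sqrt{2\lambda(q)}$ and $D=\lceil\log_2\ln q\rceil$. For $0\le d<D$ let
\[
Q_d=\Bigl\lfloor\frac{q}{4\cdot32^{d+1}}\Bigr\rfloor,\qquad
\mathcal E_d=\{Q_d+1,\ldots,2Q_d\},\qquad
z_d=z-\frac{12(d+1)}z .
\]
The pools $\mathcal E_d$ are disjoint, and none contains expert 1. We have $z_d\ge\sqrt{1+\ln q}$, $(z^2-z_d^2)/2\ge6(d+1)$ and $qe^{-z^2/2}=(1+\ln q)^{-3/2}$. Therefore
\begin{equation}
Q_dz_d^3e^{-z_d^2/2}\ge\frac{e^{6(d+1)}}{8\cdot32^{d+1}}\ge1 .
\label{eq:pool}
\end{equation}

The only gap of depth 0 is $[1,n]$. In each gap of depth $d<D$, choose the expert $i\in\mathcal E_d$ and the central interval $I$ which maximize $Y_i(I)$, breaking ties by a fixed rule, and follow $i$ on $I$. The two margins become gaps of depth $d+1$. On the gaps of depth $D$, follow expert 1.

There are $2^d$ gaps of depth $d$, with lengths between $32^{-d}n$ and $16^{-d}n$. All these lengths are at least $(\ln q)^4/32\ge z^7$. An interval chosen at depth $d$ begins after round $32^{-d-1}n$, by which time there are at least $2Q_d$ experts. So the sequence is admissible. Chosen intervals alternate with gaps of depth $D$, so these pieces are exactly its segments.

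We bound the expected shortfall $z\sum_k\sqrt{n_k}-\sum_t\xi_{i_t,t}$. An interval chosen at depth $d$, with maximum $Y^*$, contributes
\[
(z-Y^*)\sqrt{|I|}\le\Bigl(\frac{12(d+1)}z+(z_d-Y^*)_+\Bigr)4^{-d}\sqrt n .
\]
The gaps of depth $d$ are determined by the pools of smaller depth, so they are independent of the signs of $\mathcal E_d$. Conditionally on them, Lemma \ref{lem:scan} and Eq.~\ref{eq:pool} give $\mathbb E(z_d-Y^*)_+\le C/z$. The signs of expert 1 are independent of all the gaps, so the gaps of depth $D$ contribute at most $z2^{-D}\sqrt n\le3\sqrt n/z$ in expectation. Altogether, for an absolute constant $C_1$,
\[
\mathbb E\Bigl[z\sum_k\sqrt{n_k}-\sum_t\xi_{i_t,t}\Bigr]\le\frac{\sqrt n}z\Bigl(3+\sum_{d\ge0}\frac{12(d+1)+C}{2^d}\Bigr)\le\frac{C_1\sqrt n}z .
\]
Let $C_0=C_1+1$ and $z'=z-C_0/z$. Since $\sum_k\sqrt{n_k}\ge\sqrt n$, Eq.~\ref{eq:coins} shows that $R(i_1^n)-\frac{z'}2\sum_k\sqrt{n_k}$ has positive expectation. It is therefore positive for some realization. Finally, $z'/2\ge\sqrt{(\lambda(q)-C_0)/2}$. $\Box$

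\medskip
The expert used on a segment is one of the $q_{s_k}$ present when the segment begins. One might hope to put $q_{s_k}$ in place of $q_{t_k}$ in Theorem \ref{thm:upper}, at the cost of a larger constant. The same example rules this out.

\begin{proposition}
Fix $\tau\ge2$ and $K>0$, and let $q_t=1+\lfloor t/\tau\rfloor$. Under absolute loss and for all large $n$, no forecaster can guarantee $R(i_1^n)\le\sum_k\sqrt{n_k(\lambda(q_{s_k})+K)/2}$ for every admissible $i_1^n$.
\end{proposition}

\paragraph{Proof}
Let $s=\lceil n/\ln n\rceil$ and $z=\sqrt{2(\lambda(q_{s+1})+K)}$. Let $Y^*$ be the largest $Y_i([s+1,n])$ over $2\le i\le q_{s+1}$. Consider two sequences: one always follows expert 1, and the other switches from expert 1 to the maximizer after round $s$. Since $\lambda(q_1)=0$, the value of $\sum_t\xi_{i_t,t}$ minus twice the proposed bound is, respectively,
\[
U=\sum_{t\le n}\xi_{1,t}-\sqrt{2Kn},\qquad
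V=\sum_{t\le s}\xi_{1,t}-\sqrt{2Ks}+(Y^*-z)\sqrt{n-s}.
\]
For fixed $r>0$ and large $n$, (F1) gives $\mathbb P(Y^*<z-r)\le\exp(-cz^{-4}e^{zr-r^2/2-K})=o(z^{-2})$. By Cauchy--Schwarz, $\mathbb E(z-Y^*)_+\le r+o(1)$. As $r$ is arbitrary, $\mathbb E(-V)_+=o(\sqrt n)$. By the central limit theorem, $\mathbb EU_+/\sqrt n$ is eventually bounded away from zero. Since $\max\{U,V\}\ge U_+-(-V)_+$, we get $\mathbb E\max\{U,V\}>0$ for large $n$. By Eq.~\ref{eq:coins}, the proposed bound fails for some realization. $\Box$

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

The closest result is that of Pasteris, Hicks, Mavroudis and Herbster \cite{RESET}, who showed that the optimal order of regret can be had for all segmentations at once. With exponential weights on a fixed ensemble as its base algorithm, their Theorem 2.2 gives about
\[
\Bigl(3.41\sqrt{\tfrac12\ln q}+13.7\Bigr)\sum_k\sqrt{n_k}.
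\]
We owe to them the idea of chaining time scales so that the overheads form a geometric series. They restart a base algorithm on dyadic blocks and mix neighboring scales with a two-expert forecaster, and these two steps produce the two constants above. The cascade never restarts, and its links cost only $O(\sqrt{n_k/\ln q})$ per segment. Our coefficient $\sqrt{(\lambda(q)+40)/2}$ is smaller than theirs for every $q$, and exceeds $\sqrt{(\ln q)/2}$ by $o(1)$ as $q\to\infty$. For long segments and large $q$, even a forecaster which is told the change points cannot improve on that leading term \cite[\S3.7]{CBL}.

Cai et al.\ \cite{Cai} attain the sharp leading constant against a single expert without knowing the horizon; we follow the statement of their result in \cite{CD}. The case $m=0$ of Theorem \ref{thm:upper} has relative error $O(\ln\ln q/\ln q)$, the square of theirs. Forecasters with guarantees on every interval \cite{HS,DGS,Jun} also bound tracking regret, but summing their guarantees brings back a logarithm of the horizon on each segment. Like \cite{RESET}, we bound only the sum over segments.

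For growing ensembles, Mourtada and Maillard \cite{MM} give a parameter-free generalization of the theorem of \cite{SJKC} to arbitrary schedules. They treat exp-concave losses, for which the regret is logarithmic and includes a term for the time of each switch. Their results and ours thus concern different classes of losses.

Several of our tools are borrowed. Choosing a forecast so that a gambler cannot profit from it is defensive forecasting \cite{VTS,CKZV}. The scores are Page's cumulative sums \cite{Page}, and mixing over learning rates is standard; see, for example, \cite{Squint}. The function $h$ is conjugate to a shifted entropy, a kind of regularizer used for dynamic regret in \cite{JC}. The banking step adapts the square-root rule for locking in a gambler's peak capital \cite{Dawid}. The order $z^3e^{-z^2/2}$ in Eq.~\ref{eq:scan} is familiar from Gaussian scan statistics \cite{SV}. What we add is the linking of banked amounts across scales (Lemmas \ref{lem:step} and \ref{lem:cascade}), and the recursive tiling which turns the scan estimate into a lower bound on regret.

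\subsection{Conclusion}

A single forecaster can track every sequence from an arbitrarily growing ensemble while paying $\ln q+\frac32\ln\ln q+O(1)$ under the square root for each segment. For fixed and for steadily growing ensembles, only the $O(1)$ can be improved. This optimality concerns the guarantee of Eq.~\ref{eq:main}, which covers all sequences at once; we do not claim it for a forecaster aimed at one value of $m$. The best additive constant remains open, as does whether the bound can be attained with only $O(q_t)$ stored numbers.

For the forecasting of non-stationary series, the lesson is that with a large ensemble almost all of the worst-case regret comes from choosing among the models. Ignorance of when the regimes change, of how many there are, and of how many models are still to come affects only the second-order term.

\begin{thebibliography}{99}

\bibitem{Cai} Cai et al. Preprint on anytime regret with many experts, 2026. Reference [8] of \cite{CD}.

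\bibitem{CD} J. Calder and N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. {\em Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CKZV} A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk. Supermartingales in prediction with expert advice. {\em Theoretical Computer Science}, 411:2647--2669, 2010.

\bibitem{DGS} A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. In {\em ICML}, 2015.

\bibitem{Dawid} A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. {\em Statistics and Probability Letters}, 81:157--162, 2011.

\bibitem{Feller} W. Feller. {\em An Introduction to Probability Theory and Its Applications}, volume I. Wiley, third edition, 1968.

\bibitem{HS} E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In {\em ICML}, 2009.

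\bibitem{HW} M. Herbster and M. Warmuth. Tracking the best expert. {\em Machine Learning}, 32:151--178, 1998.

\bibitem{JC} A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In {\em COLT}, 2022.

\bibitem{Jun} K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. In {\em AISTATS}, 2017.

\bibitem{Squint} W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In {\em COLT}, 2015.

\bibitem{MM} J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. In {\em ALT}, 2017. arXiv:1708.09811.

\bibitem{Page} E. S. Page. Continuous inspection schemes. {\em Biometrika}, 41:100--115, 1954.

\bibitem{RESET} S. Pasteris, C. Hicks, V. Mavroudis and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824, 2024.

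\bibitem{Pinelis} I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. {\em Annals of Statistics}, 22:357--368, 1994.

\bibitem{SJKC} C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner and A. Clauset. Adapting to non-stationarity with growing expert ensembles. arXiv:1103.0949, 2011.

\bibitem{SV} D. Siegmund and E. S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. {\em Annals of Statistics}, 23:255--271, 1995.

\bibitem{VTS} V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. In {\em AISTATS}, 2005.

\end{thebibliography}

\end{document}
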